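# Optimal Rate-Distortion Regret Bounds for Parallel Satisficing Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Satisficing Thompson sampling-based parallel Bayesian optimization (STS-PBO) uses $M$ workers to pursue a near-optimal target that is cheap to learn. Its existing regret bounds, due to Song and Jiang, depend on information ratios for which no estimate is given, and the synchronous bound is at least of order $\sqrt{MN}$ after $N$ evaluations. We prove bounds for every Gaussian prior on a finite set that involve no information ratio and in which the cost of parallelism is additive. For a target with information rate $I$ and root-mean-square gap $\epsilon$, the regret is $O(\sqrt{N\Lambda(1+I)}+M\sqrt{1+I}+N\epsilon)$, where $\Lambda$ is of the order of the maximum information gain. The unmodified algorithm attains this bound once $N/\Lambda$ and $N/M$ exceed a fixed polynomial in $\log N$ and the optimal rate-distortion loss. A variant that changes its target less often attains it at every horizon. The results cover synchronous and asynchronous workers, and discounted and undiscounted regret. A lower bound shows that no algorithm can improve any of the three terms in the worst case.

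## 1. Introduction

Many design problems require optimizing an unknown function $f$ from slow, noisy experiments. Testing one charging protocol for a battery, for example, can take months. Bayesian optimization (BO) has two ways to save time in such problems. It can run $M$ experiments at once, and it can settle for a satisficing point, which takes less information to identify than the optimum.

Russo and Van Roy [2] introduce satisficing Thompson sampling for a fixed target and analyze it through the information ratio [4]. Arumugam and Van Roy [3] let the agent recompute its target at every step by solving a rate-distortion problem. Song and Jiang [1] extend that method to Gaussian processes (GPs) with parallel workers, under the name STS-PBO. For $N$ synchronous evaluations and any target with rate $I$ and root-mean-square gap $\epsilon$, their regret bound is

$$2\sqrt{M\Gamma_{syn}NI}+2N\epsilon. \tag{1}$$

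Here $\Gamma_{syn}$ is an assumed bound on a batch information ratio. Their asynchronous and discounted bounds rest on similar assumptions. No estimate of $\Gamma_{syn}$ can bring (1) below order $\sqrt{MN}$, as we show in Section 5.1.

The cost of parallelism is better understood when the target is the optimum. Desautels et al. [5] and Kandasamy et al. [6] avoid a multiplicative dependence on $M$ through an initial phase of uncertainty sampling. Nava et al. [7] and Sugiura et al. [8] obtain Bayesian simple regret bounds free of $M$. Their cumulative bounds remain multiplicative; that of [8] is $\tilde O(\sqrt{MNG_{N/M}})$, where $G_N$ is the maximum information gain. For functions of bounded RKHS norm, Takeno and Iwazaki [9] prove an additive cost for batched Thompson sampling. It is $O(M\log^{d+1}M)$ for the squared exponential kernel and $\tilde O(M^{1+d/(2\nu)})$ for Matérn kernels. Elimination methods achieve dimension-free additive delay costs in frequentist kernel and linear bandits [10, 11]. None of these results gives a rate-distortion guarantee or treats a target that changes while evaluations are pending.

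In this work, we determine the worst-case cost of parallelism for rate-distortion targets. The contributions are as follows.

(i) For the unmodified STS-PBO algorithm, we prove undiscounted and discounted bounds that are additive in $M$ and assume no information ratio (Theorems 1 and 2). The coefficient of $M$ depends only on the optimal rate-distortion loss. Beyond an explicit threshold on the horizon, the regret is

$$O\big(\sqrt{N\Lambda(1+I)}+M\sqrt{1+I}+N\epsilon\big),\qquad \Lambda=O(G_N).$$

(ii) A lazy version of STS-PBO has regret at most $9\sqrt{(N\Lambda+M^2)I}+9N\epsilon$ at every horizon (Theorem 3). Up to a constant, this is (1) with $M\Gamma_{syn}$ replaced by $\Lambda+M^2/N$.

(iii) A lower bound for all algorithms matches these results up to a universal constant over a wide range of parameters (Theorem 4).

Section 2 gives the model, Section 3 recalls the GP facts we use, and Section 4 describes the algorithms. Section 5 states the results and Section 6 concludes. The proofs are in the appendix.

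## 2. Problem formulation

Let $\mathcal X$ be finite, and let $f$ be a GP on $\mathcal X$ with arbitrary mean and with variances at most 1. Write $f_*=\max_x f(x)$. Points are numbered in order of selection. Evaluating $x_n$ yields $y_n=f(x_n)+\varepsilon_n$, with independent noise $\varepsilon_n\sim N(0,\eta^2)$. The Bayesian regret is

$$R(N)=\sum_{n=1}^N r_n,\qquad r_n=\mathbb E[f_*-f(x_n)].$$

Let $\mathcal F_n$ be the information available when $x_n$ is selected. It consists of the earlier points, the record of which evaluations have finished, and their results. We write $\mathbb E_n$, $\mathbb P_n$ and $\mathbb I_n$ for expectation, probability and mutual information under the conditional law given $\mathcal F_n$. We make two assumptions on timing.

**(A1)** Which evaluations finish between selections $n$ and $n+1$ is determined by $\mathcal F_n$, $x_n$ and external independent randomness. We condition on this external randomness throughout.

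**(A2)** There are deterministic sets $S_1\subseteq S_2\subseteq\cdots$, with $S_n\subseteq\{1,\dots,n-1\}$ and $|S_n|\ge n-M$, such that all evaluations in $S_n$ have finished when $x_n$ is selected.

Assumption (A1) ensures that the GP posterior used by the algorithm is the true conditional law of $f$. Assumption (A2) holds for synchronous batches of size $M$. It holds for $M$ asynchronous workers whose evaluation times are determined by the external randomness, however unequal those times are and in whatever order the results return. It also allows evaluation times that depend on the selected points, provided $M$ is read as the maximum delay, counted in selections.

Evaluations at known points may already be running at $n=1$. With this convention, conditioning on the history at a stopping time and renumbering the later points gives another instance of the model.

Logarithms are natural, and $C$ denotes a universal constant that may change from line to line.

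## 3. Gaussian process regression revisited

Given $\mathcal F_n$, the function $f$ is Gaussian with mean $\mu_n$ and standard deviation $\sigma_n\le1$. Posterior variances depend only on the observed locations, and they decrease when locations are added. Define

$$\Lambda_N=\max_{z_1,\dots,z_N\in\mathcal X}\ \sum_{n=1}^N\operatorname{Var}\big(f(z_n)\mid\text{noisy observations at }z_1,\dots,z_{n-1}\big).$$

This quantity is subadditive in $N$ and does not increase when the prior is replaced by a posterior. Let $G_N$ be the largest mutual information between $f$ and noisy observations at $N$ fixed points. Srinivas et al. [12] show that

$$\Lambda_N\le 2G_N/\log(1+\eta^{-2}). \tag{2}$$

From now on, $\Lambda$ is any positive upper bound on $\Lambda_N$, and $\ell=\log(eN)$.

We also use Gaussian concentration [17]. If $Y$ is the maximum of a Gaussian vector whose variances are at most $\rho^2$, then $\operatorname{Var}Y\le\rho^2$ and

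$$\mathbb P(|Y-\mathbb EY|>a)\le2e^{-a^2/(2\rho^2)}. \tag{3}$$

## 4. Parallel satisficing Thompson sampling

*4.1 The STS-PBO algorithm*

A target $\tilde x$ is a random point drawn from a channel $p(\cdot\mid f)$ using fresh randomness. Its rate and gap under the prior are

$$I=\mathbb I(\tilde x;f),\qquad \epsilon=\big(\mathbb E[(f_*-f(\tilde x))^2]\big)^{1/2}.$$

For a multiplier $\beta>0$, the loss of a channel and the optimal loss are

$$\mathcal L_n(p)=\mathbb I_n(\tilde x;f)+\beta\,\mathbb E_n[(f_*-f(\tilde x))^2],\qquad L_n=\min_p\mathcal L_n(p).$$

At step $n$, STS-PBO takes a minimizing channel, with target $\tilde x_n$, and draws $x_n$ independently from $\mathbb P_n(\tilde x_n=\cdot)$. This describes both the synchronous and the asynchronous version. As in the analyses of [1, 3], we take the minimization to be exact. In practice it is approximated by the Blahut-Arimoto algorithm.

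*4.2 A lazy version*

Lazy STS-PBO starts with a minimizer of $\mathcal L_1$. At each later step it keeps its current channel $p$ unless $L_n<\mathcal L_n(p)/4$, in which case it replaces $p$ by a minimizer of $\mathcal L_n$. It then draws a posterior sample $g$ and selects $x_n\sim p(\cdot\mid g)$.

## 5. Theoretical analysis

*5.1 Regret analysis of STS-PBO*

Fix $N$. We let all evaluations finish after the last selection, so that $S_{N+1}=\{1,\dots,N\}$. This does not affect $R(N)$. Put

$$L=1+L_1,\qquad \delta=\sqrt{L/\beta},\qquad \Delta_n=f_*-f(\tilde x_n).$$

Then $L\le1+I+\beta\epsilon^2$ for every target, and in particular $L\le1+\log|\mathcal X|$.

The analysis looks ahead to results that are still pending. For $n\le k$, let $\mathcal F_{n,k}$ be generated by $\mathcal F_n$ and $\{y_i:i\in S_k,\ i<n\}$, so that $\mathcal F_n\subseteq\mathcal F_{n,k}\subseteq\mathcal F_k$. Let $\mu_{n,k}$ and $\sigma_{n,k}$ be the corresponding posterior mean and standard deviation. As observed in [5], pending locations already determine the future variance, so $\sigma_{n,k}$ is $\mathcal F_n$-measurable. Since $x_n$ and $\tilde x_n$ have the same conditional law,

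$$t_{n,k}^2:=\mathbb E\,\sigma_{n,k}^2(x_n)=\mathbb E\,\sigma_{n,k}^2(\tilde x_n).$$

The first lemma combines the loss decrement of [1, 3] with the selection-bias inequality of Russo and Zou [14].

**Lemma 1.** The sequence $\mathbb EL_n$ is nonincreasing, and $\mathbb E\Delta_n^2\le\delta^2$. For $n\le k$ and every $\mathcal F_n$-measurable set $A\subseteq\mathcal X$,

$$\mathbb E\big[(f-\mu_{n,k})(\tilde x_n)\mathbf 1_A(\tilde x_n)\big]\le\sqrt{2L}\,t_{n,k}, \tag{4}$$

$$\mathbb E\big[(\mu_{n,k}-\mu_n)(\tilde x_n)\mathbf 1_A(\tilde x_n)\big]\le\sqrt{2\,\mathbb E[L_n-L_k]\;\mathbb E[\sigma_n^2(\tilde x_n)\mathbf 1_A(\tilde x_n)]}. \tag{5}$$

Looking further ahead improves (4) but charges more of the loss in (5). The next lemma balances the two for any order of completion.

**Lemma 2.** There are deterministic times $h_n\in\{n+1,\dots,N+1\}$ such that every $k$ lies in at most $6M$ of the intervals $[n,h_n)$, and the numbers $t_n=t_{n,h_n}$ satisfy

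$$\sum_{n\le N}t_n\le18\sqrt{N\Lambda},\qquad \sum_{n\le N}t_n^2\le C\Lambda\ell^3.$$

The third lemma is a satisficing analogue of the simple regret bounds in [7, 8].

**Lemma 3.** For $c\ge0$, let $m_n^c=\max_x(\mu_n(x)-c\sigma_n(x))$. If $M<n\le N$, then

$$\mathbb E[f_*-m_n^c]\le\delta+(\sqrt{2L}+c)\sqrt{\Lambda/(n-M)}.$$

The last lemma says that a Gaussian maximum which reaches a level often exceeds it by a definite amount. Its proof is Nazarov's facet argument [15, 16].

**Lemma 4.** Let $Y$ be the maximum of a finite Gaussian vector with means $\mu(x)$ and standard deviations $v(x)>0$. Let $a<b$, and suppose that $1/v(x)+(b-\mu(x))_+/v(x)^2\le\lambda$ for all $x$. Then

$$\mathbb P(Y\ge a)\le e^{\lambda(b-a)}\,\mathbb P(Y\ge b).$$

These lemmas let us charge a costly selection to one of two quantities. Either the optimal loss falls soon afterwards, or a lower confidence bound on $f_*$ rises. Neither quantity refers to a particular target, so the charges telescope although the target keeps changing.

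**Theorem 1.** (Undiscounted regret) Let $\beta>0$ and $V=\Lambda+N/\beta$. For all $N$ and $M$, STS-PBO satisfies

$$R(N)\le C\Big(\sqrt{NVL}+M\sqrt L+\min\big\{ML,\ VL^{3/2}(L+\ell^4)\big\}\Big). \tag{6}$$

**Corollary 1.** Suppose that $L^2(L+\ell^4)^2\le\beta\le N/\Lambda$. Then, for every $M$,

$$R(N)\le C\big(N/\sqrt\beta+M\big)\sqrt L. \tag{7}$$

If moreover $\beta=\beta_*:=N^2/(N\Lambda+M^2)$, then for every target

$$R(N)\le C\big(\sqrt{N\Lambda(1+I)}+M\sqrt{1+I}+N\epsilon\big). \tag{8}$$

**Theorem 2.** (Discounted regret) Let $\gamma\in[0,1)$ and $N=\lceil1/(1-\gamma)\rceil$. Theorem 1 and Corollary 1 remain true, with a larger $C$, when $R(N)$ is replaced by $\sum_{n\ge1}\gamma^{n-1}r_n$.

These bounds cannot be obtained by estimating $\Gamma_{syn}$ in (1). That bound uses $\beta=N/(M\Gamma_{syn})$, so it is at least

$$2\sqrt{M\Gamma_{syn}NL_1}=2N\sqrt{L_1/\beta}.$$

The first batch carries at most $L_1$ nats about $\tilde x_1$. The definition of $\Gamma_{syn}$ in [1, Eq. (16)] therefore gives $\sqrt{\Gamma_{syn}L_1}\ge\mathbb E[f(\tilde x_1)-f(x_1)]$. Also $\sqrt{L_1/\beta}\ge\mathbb E\Delta_1$. Averaging the two forms and using $N\ge M$ shows that (1) is at least $r_1\sqrt{MN}$, where $r_1\ge\mathbb Ef_*-\max_x\mathbb Ef(x)$.

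As an example, take a fixed centered squared exponential or Matérn prior ($\nu>1$) and any finite $\mathcal X\subset[0,1]^d$. The sample paths are Hölder continuous with a square-integrable Hölder constant. Rounding the optimum to a net of mesh polynomial in $1/N$ thus shows that $L=O(\log N)$ whenever $\beta=O(N)$. Since $G_N=O(N^{1-a})$ for some $a>0$ [12, 13], Corollary 1 applies with $\beta=N/\Lambda$ for all large $N$. It gives

$$R(N)=O\big(\sqrt{NG_N\log N}+M\sqrt{\log N}\big),$$

uniformly in $M$ and $\mathcal X$. For the squared exponential kernel with $M=\sqrt N$, this is $\tilde O(\sqrt N)$, whereas (1) is $\Omega(N^{3/4})$.

*5.2 Regret analysis of the lazy version*

Lazy updates remove the last term of (6), and with it the condition on the horizon.

**Theorem 3.** (Lazy updates) For all $N$ and $M$, lazy STS-PBO with $\beta=\beta_*$ satisfies, for every target,

$$R(N)\le9\sqrt{(N\Lambda+M^2)I}+9N\epsilon.$$

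If $N=\lceil1/(1-\gamma)\rceil$, its discounted regret is at most three times this bound.

Like the bounds of [1], Theorems 1–3 can be started at any time $\tau$, conditionally on $\mathcal F_\tau$, with rate and gap measured under the posterior. This follows from the restart property in Section 2. In Theorem 3 the constant then doubles, because the channel in use has loss at most $4L_\tau$.

*5.3 A matching lower bound*

**Theorem 4.** (Lower bound) There are universal constants $c_0,I_0>0$ with the following property. Let $\eta=1$, $M\le N$, $\epsilon\ge0$, $I\ge I_0$ and

$$2I\log(1+N)\le\Lambda\le\min\{N,e^{I/64}\}.$$

Then there is a Gaussian prior with variances at most 1 and $\Lambda_N\le\Lambda$, admitting a target of rate at most $I$ and gap at most $\epsilon$, on which

$$R(N)\ge c_0\big(\sqrt{N\Lambda I}+M\sqrt I+N\epsilon\big)$$

for every algorithm that selects its first $M$ points before any result returns.

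In this range, (8) and Theorem 3 are optimal up to a universal constant. This optimality is in the worst case over priors. Particular smooth kernels can admit rates better than those given by the information gain [13].

## 6. Conclusions

With a target of $I$ nats, each parallel worker adds regret of order $\sqrt I$ in the worst case, whether the workers are synchronous or asynchronous. STS-PBO attains the optimal bound beyond an explicit threshold on the horizon, and its lazy version attains it at every horizon. We do not know whether the last term of (6) can be removed for the unmodified algorithm. The analysis does not cover approximate Blahut-Arimoto solutions, or evaluation times that themselves reveal function values, as they do in the battery experiment of [1].

## Appendix. Proofs

*A.1. Proofs of the lemmas*

**Proof of Lemma 1.** Given $(f,\mathcal F_n)$, the target $\tilde x_n$ is independent of $\mathcal F_k$. For $\mathcal F_n\subseteq\mathcal H\subseteq\mathcal F_k$, the chain rule gives

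$$\mathbb I(\tilde x_n;f\mid\mathcal F_n)=\mathbb I(\tilde x_n;\mathcal H\mid\mathcal F_n)+\mathbb I(\tilde x_n;f\mid\mathcal H). \tag{9}$$

The channel of $\tilde x_n$ is still admissible at time $k$. Taking $\mathcal H=\mathcal F_k$ therefore gives

$$\mathbb I(\tilde x_n;\mathcal F_k\mid\mathcal F_n)\le\mathbb E[L_n-L_k]. \tag{10}$$

Hence $\mathbb EL_n$ is nonincreasing and at most $L$. It follows that $\mathbb E\Delta_n^2\le\delta^2$ and, by (9), that $\mathbb I(\tilde x_n;f\mid\mathcal F_{n,k})\le L$.

Now suppose that, given $\mathcal H$, the vector $\xi$ is centered Gaussian with standard deviations $v(x)$. Let $X$ be any random index. Under the product of the conditional laws of $X$ and $\xi$, the variable $\exp(s\xi(X)-s^2v^2(X)/2)$ has mean 1. The Donsker-Varadhan inequality gives

$$s\,\mathbb E\xi(X)-s^2\,\mathbb Ev^2(X)/2\le\mathbb I(X;\xi\mid\mathcal H).$$

Optimizing over $s$,

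$$\mathbb E\xi(X)\le\sqrt{2\,\mathbb I(X;\xi\mid\mathcal H)\,\mathbb Ev^2(X)}. \tag{11}$$

For (4), take $X=\tilde x_n$, $\mathcal H=\mathcal F_{n,k}$ and $\xi=(f-\mu_{n,k})\mathbf 1_A$. For (5), take $\mathcal H=\mathcal F_n$ and $\xi=(\mu_{n,k}-\mu_n)\mathbf 1_A$. The pending locations are known at time $n$, so this vector is conditionally centered Gaussian, with variances at most $\sigma_n^2\mathbf 1_A$. It is $\mathcal F_k$-measurable, so (10) bounds the information term. ∎

**Proof of Lemma 2.** Let $e_n=\min\{k:n\in S_k\}$. By (A2), each $k$ lies in at most $M$ of the intervals $[n,e_n)$. In particular $\sum_n(e_n-n)\le MN$.

*Classes.* Class 0 consists of the indices with $e_n-n\le M$. For these, set $h_n=\min\{n+M,N+1\}$.

For $j\ge1$, put $D=2^{j-1}M$. Class $j$ consists of the indices with $D<e_n-n\le2D$, and has at most $2^{1-j}N$ members. Divide it into windows $wD<n\le(w+1)D$. Every member of window $w$ satisfies

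$$(w+1)D<e_n\le(w+3)D. \tag{12}$$

The intervals $[n,e_n)$ of a window all contain $(w+1)D$, so a window has at most $M$ members. Sort them by $e_n$ and cut the list into at most $j^2$ consecutive groups of size at most $\lceil M/j^2\rceil$. Let $h_n$ be the largest $e_i$ in the group of $n$.

*Overlap.* Fix $k$. Class 0 contributes at most $M$ intervals $[n,h_n)$ containing $k$. At most $M$ further indices have $n\le k<e_n$. It remains to count the indices in classes $j\ge1$ with $e_n\le k<h_n$. By (12), they lie in at most two windows of class $j$. In each window, only one group can have members with $e_i\le k$ as well as members with $e_i>k$. That group contributes at most $\lceil M/j^2\rceil-1\le M/j^2$ indices. The total is at most $2M+2M\sum_jj^{-2}\le6M$.

*Streams.* Call class 0 a stream. Split class $j$ into at most $2j^2$ streams, according to the parity of $w$ and the rank of the group within its window.

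If $i<n$ lie in one stream, then $e_i\le h_n$. This is clear in class 0 and within a group. Otherwise the windows of $i$ and $n$ differ by at least two, and (12) applies. Hence $\sigma_{n,h_n}$ conditions on all earlier points of the stream of $n$, and each stream $P$ satisfies $\sum_{n\in P}t_n^2\le\Lambda$.

Only classes with $j\le1+\log_2N$ are nonempty, so there are at most $C\ell^3$ streams. This proves the bound on $\sum t_n^2$. By Cauchy-Schwarz,

$$\sum_nt_n\le\sum_P\sqrt{|P|\Lambda}\le\sqrt{N\Lambda}\Big(1+\sum_{j\ge1}2j\,2^{-j/2}\Big)\le18\sqrt{N\Lambda}.\qquad∎$$

**Proof of Lemma 3.** For $i\in S_n$, the variance $\sigma_{i,n}^2$ conditions on all earlier members of $S_n$. Therefore

$$\sum_{i\in S_n}\sigma_{i,n}^2(x_i)\le\Lambda, \tag{13}$$

and some $i\in S_n$ has $t_{i,n}^2\le\Lambda/(n-M)$. Let $\hat x$ maximize $\mu_{i,n}-c\sigma_{i,n}$. Since $\mathcal F_{i,n}\subseteq\mathcal F_n$, we have $\mathbb E\mu_n(\hat x)=\mathbb E\mu_{i,n}(\hat x)$ and $\sigma_n\le\sigma_{i,n}$. By (4),

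$$\mathbb Em_n^c\ge\mathbb E(\mu_{i,n}-c\sigma_{i,n})(\hat x)\ge\mathbb E(\mu_{i,n}-c\sigma_{i,n})(\tilde x_i)\ge\mathbb Ef(\tilde x_i)-(\sqrt{2L}+c)\,t_{i,n}.$$

Finally, $\mathbb Ef(\tilde x_i)\ge\mathbb Ef_*-\delta$. ∎

**Proof of Lemma 4.** We may assume that the covariance is nonsingular. Indeed, adding independent noise to the coordinates preserves the hypothesis, and its variance can be sent to zero because $Y$ has no atoms.

Write the coordinates as $\mu(x)+v(x)\langle a_x,Z\rangle$, where $Z$ is standard Gaussian and the $a_x$ are linearly independent unit vectors. Fix $u\le b$ and put $z_x=(u-\mu(x))/v(x)$. Let $\pi_x$ be the probability that all coordinates are at most $u$, given that coordinate $x$ equals $u$. With $\phi$ and $\bar\Phi$ the standard normal density and tail, the density of $Y$ at $u$ is $\sum_x\pi_x\phi(z_x)/v(x)$.

Consider the polyhedron $Q=\{w:\langle a_x,w\rangle\le z_x\text{ for all }x\}$ and the sets

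$$Q_x=\{w+sa_x:\ w\in Q,\ \langle a_x,w\rangle=z_x,\ s>0\}.$$

The point of $Q$ nearest to such a point $w+sa_x$ is $w$. The sets $Q_x$ are therefore disjoint and lie outside $Q$. Since $\mathbb P(Z\in Q_x)=\pi_x\bar\Phi(z_x)$, we get $\mathbb P(Y>u)\ge\sum_x\pi_x\bar\Phi(z_x)$.

The Mills ratio bound $\phi(z)\le(1+z_+)\bar\Phi(z)$ now shows that the density of $Y$ at $u$ is at most $\lambda\,\mathbb P(Y>u)$. Integrating the logarithmic derivative of $\mathbb P(Y>u)$ over $[a,b]$ proves the lemma. ∎

*A.2. Proofs of the regret bounds for STS-PBO*

**Proof of Theorem 1.** We have $r_n=\mathbb E\Delta_n+\mathbb E(f-\mu_n)(\tilde x_n)$, which is at most $\delta+\sqrt{2L}$ by (4) with $k=n$. The steps $n\le\min\{2M,N\}$ thus cost at most $N\delta+2M\sqrt{2L}$. Assume $N>2M$. Below, all sums run over $2M<n\le N$.

By Lemma 2, every nondecreasing sequence $(a_k)$ satisfies

$$\sum_n(a_{h_n}-a_n)\le6M(a_{N+1}-a_{2M}). \tag{14}$$

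*Step 1: decomposition.* Let $b_n$ be the smallest median of $f_*$ under $\mathbb P_n$. Put

$$g_n(x)=b_n-\mu_n(x)\ge0,\qquad s_n=\mathbb E|f_*-b_n|.$$

Let $\hat x$ maximize $\mu_n-\sigma_n$. A median minimizes the mean absolute deviation, so

$$s_n\le\mathbb E|f_*-\mu_n(\hat x)|\le\mathbb E[f_*-f(\hat x)]+\mathbb E\sigma_n(\hat x)=\mathbb E[f_*-m_n^1].$$

Lemma 3 and $N\delta\le\sqrt{NVL}$ give

$$\sum_ns_n\le C\sqrt{NVL}. \tag{15}$$

Fix $\theta\in(0,1]$ and partition $\mathcal X$ into the $\mathcal F_n$-measurable sets

$$A_n^1=\{g_n\le\sigma_n\},\qquad A_n^2=\{g_n>\sigma_n,\ \sigma_n^2\le\theta g_n\},\qquad A_n^3=\{\sigma_n<g_n<\sigma_n^2/\theta\}.$$

With $w_n^j=\mathbb E[g_n(\tilde x_n)\mathbf 1_{A_n^j}(\tilde x_n)]$, we have $r_n\le s_n+w_n^1+w_n^2+w_n^3$.

*Step 2: the first set.* For $x\in A_n^1$ and a standard normal $Z$,

$$\mathbb E_n|f_*-b_n|\ge\mathbb E_n(f(x)-b_n)_+\ge\sigma_n(x)\,\mathbb E(Z-1)_+\ge g_n(x)/13.$$

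Hence $w_n^1\le13s_n$.

*Step 3: the second set.* Write

$$g_n(\tilde x_n)=(b_n-f_*)+\Delta_n+(f-\mu_{n,h_n})(\tilde x_n)+(\mu_{n,h_n}-\mu_n)(\tilde x_n).$$

Put $J_n=\mathbb E[L_n-L_{h_n}]$. Since $\sigma_n^2\le\theta g_n$ on $A_n^2$, Lemma 1 gives

$$w_n^2\le s_n+\delta+\sqrt{2L}\,t_n+\sqrt{2\theta J_nw_n^2}.$$

The last term is at most $w_n^2/2+\theta J_n$. Moreover $\sum_nJ_n\le6ML$ by (14). Using (15) and Lemma 2, we conclude that

$$R(N)\le C\big(\sqrt{NVL}+M\sqrt L+\theta ML\big)+\sum_nw_n^3. \tag{16}$$

On $A_n^3$ we have $\theta<\sigma_n\le1$ and $g_n<1/\theta$. For $\theta=1$ this set is empty, which proves (6) with the first entry of the minimum. For the second entry we show that

$$\sum_n\mathbb P(\tilde x_n\in A_n^3)\le C\big(M+\theta^{-2}V(L+\ell^4)\big). \tag{17}$$

*Step 4: an increasing lower bound on $f_*$.* Set $\zeta=\theta/10$, $c=2\sqrt\ell$ and $\rho=\zeta/(2c)$. The set

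$$B_n=\{x\in A_n^3:\sigma_{n,h_n}(x)\le\rho\}$$

is $\mathcal F_n$-measurable. By Markov's inequality and Lemma 2,

$$\sum_n\mathbb P(\tilde x_n\in A_n^3\setminus B_n)\le\rho^{-2}\sum_nt_n^2\le C\theta^{-2}\Lambda\ell^4. \tag{18}$$

Let $Y_n=\max_{x\in B_n}f(x)$ and $\hat Y_n=\mathbb E[Y_n\mid\mathcal F_{n,h_n}]-\zeta/2$. Both are $-\infty$ if $B_n$ is empty. For $2M\le k\le N+1$, define

$$u_k=\max\Big\{m_{2M}^c,\ \max_{n>2M:\ h_n\le k}\hat Y_n\Big\}.$$

Then $u_k$ is $\mathcal F_k$-measurable and nondecreasing in $k$, and $u_{2M}=m_{2M}^c$.

Let $\mathcal E$ be the event that $m_{2M}^c\le f_*$ and that $Y_n-\zeta\le\hat Y_n\le Y_n$ for all $n$. Apply a Gaussian tail bound at the point attaining $m^c_{2M}$, and apply (3) conditionally on each $\mathcal F_{n,h_n}$. This gives

$$\mathbb P(\mathcal E^c)\le(2N+1)e^{-c^2/2}\le3/N.$$

On $\mathcal E$ we have $u_k\le f_*$ for all $k$. If $u_n>b_n$, then $\mathbb P_n(f_*<u_n)\ge1/2$. Hence $\mathbb P(u_n>b_n)\le2\,\mathbb P(\mathcal E^c)$.

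*Step 5: mass on $B_n$ raises the lower bound.* On $\mathcal E$, the conditions $\tilde x_n\in B_n$ and $\Delta_n\le\zeta$ imply $Y_n\ge f_*-\zeta\ge u_n-\zeta$. Therefore

$$\mathbb P(\tilde x_n\in B_n)\le\delta^2/\zeta^2+3\,\mathbb P(\mathcal E^c)+\mathbb P(u_n\le b_n,\ Y_n\ge u_n-\zeta).$$

If $u_n\le b_n$, every $x\in B_n$ satisfies

$$\frac1{\sigma_n(x)}+\frac{(u_n+2\zeta-\mu_n(x))_+}{\sigma_n^2(x)}\le\frac1\theta+\frac{g_n(x)+2\zeta}{\sigma_n^2(x)}\le\frac{2.2}\theta.$$

Apply Lemma 4 under $\mathbb P_n$ on the interval $[u_n-\zeta,u_n+2\zeta]$. Since $e^{0.66}<2$, on $\{u_n\le b_n\}$ we obtain

$$\mathbb P_n(Y_n\ge u_n-\zeta)\le2\,\mathbb P_n(Y_n\ge u_n+2\zeta).$$

On $\mathcal E$, the inequality $Y_n\ge u_n+2\zeta$ implies $u_{h_n}\ge\hat Y_n\ge u_n+\zeta$. By (14), on $\mathcal E$ this happens for at most $6M(f_*-m_{2M}^c)/\zeta$ indices. Summing over $n$ gives

$$\sum_n\mathbb P(\tilde x_n\in B_n)\le\frac{N\delta^2}{\zeta^2}+15+\frac{12M}\zeta\,\mathbb E(f_*-m_{2M}^c)_+. \tag{19}$$

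Let $\hat x$ now be the point attaining $m_{2M}^c$. Since $c\ge1$,

$$\mathbb E(f_*-m_{2M}^c)_+\le\mathbb E[f_*-f(\hat x)]+(1+c)\,\mathbb E\sigma_{2M}(\hat x)\le2\,\mathbb E[f_*-m_{2M}^c].$$

By Lemma 3 and the inequality $2ab\le a^2+b^2$, the last term of (19) is at most

$$\frac{CM}\theta\Big(\delta+\sqrt{(L+\ell)\Lambda/M}\Big)\le C\Big(M+\theta^{-2}\big(M\delta^2+(L+\ell)\Lambda\big)\Big).$$

Since $M\delta^2\le N\delta^2\le VL$, inequalities (18) and (19) prove (17).

Finally, $w_n^3\le\theta^{-1}\mathbb P(\tilde x_n\in A_n^3)$. Substituting (17) into (16) with $\theta=L^{-1/2}$ proves (6) with the second entry of the minimum. ∎

**Proof of Corollary 1.** The hypotheses give $V\le2N/\beta$ and $L(L+\ell^4)\le\sqrt\beta$. The first and last terms of (6) are then at most $2N\sqrt{L/\beta}$, which proves (7). For $\beta=\beta_*$ we have $N/\sqrt\beta=\sqrt{N\Lambda+M^2}\ge M$. Now (8) follows from $\sqrt L\le\sqrt{1+I}+\sqrt\beta\,\epsilon$. ∎

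**Proof of Theorem 2.** Since $r_n\ge0$ and $\gamma^N\le e^{-1}$,

$$\sum_{n\ge1}\gamma^{n-1}r_n\le\sum_{k\ge1}e^{-(k-1)}R(kN). \tag{20}$$

For fixed $\beta$, the algorithm does not depend on the horizon. Apply Theorem 1 at horizon $kN$, using $\Lambda_{kN}\le k\Lambda$. The resulting bound is at most $k(1+\log k)^4$ times the right side of (6). These factors are summable against $e^{-(k-1)}$. Corollary 1 only estimates the right side of (6), so it carries over too. ∎

*A.3. Proof of the regret bound for the lazy version*

**Proof of Theorem 3.** First suppose that one channel, with initial loss $W$ and target $\tilde x$, is used at every step, as in [2]. Then $x_i$ and $\tilde x$ have the same law given $\mathcal F_i$, for every $i$. For $n>M$ and $i\in S_n$,

$$\mathbb E\sigma_n^2(\tilde x)\le\mathbb E\sigma_{i,n}^2(\tilde x)=\mathbb E\sigma_{i,n}^2(x_i).$$

Averaging over $i$ and using (13) gives $\mathbb E\sigma_n^2(\tilde x)\le\Lambda/(n-M)$. By (9) and (11),

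$$r_n=\mathbb E[f_*-f(\tilde x)]+\mathbb E(f-\mu_n)(\tilde x)\le\sqrt{W/\beta}+\sqrt{2W\,\mathbb E\sigma_n^2(\tilde x)}.$$

The regret of a fixed channel over $N$ steps is therefore at most $U\sqrt W$, where

$$U=N/\sqrt\beta+\sqrt2M+\sqrt{8N\Lambda}.$$

Now let $1=\tau_0<\tau_1<\cdots$ be the times at which the lazy algorithm adopts a channel. From $\tau_j$ until just before $\tau_{j+1}$, it agrees with the algorithm that keeps this channel forever. Regret is pathwise nonnegative. By the restart property, the expected regret of this period given $\mathcal F_{\tau_j}$ is thus at most $U\sqrt{L_{\tau_j}}$.

The conditional form of (9) shows that the loss of a fixed channel is a nonnegative supermartingale. Optional stopping and the switching rule give

$$\mathbb E\big[L_{\tau_{j+1}}\mathbf 1\{\tau_{j+1}\le N\}\mid\mathcal F_{\tau_j}\big]\le L_{\tau_j}/4\qquad\text{on }\{\tau_j\le N\}.$$

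By Jensen's inequality and induction, $\mathbb E[\sqrt{L_{\tau_j}}\,\mathbf 1\{\tau_j\le N\}]\le2^{-j}\sqrt{L_1}$. Hence $R(N)\le2U\sqrt{L_1}$ for every $\beta$.

For $\beta=\beta_*$, we have $U\le(1+\sqrt{10})\sqrt{N\Lambda+M^2}$ and $\sqrt{L_1}\le\sqrt I+\sqrt\beta\,\epsilon$. This proves the undiscounted bound. Replacing $(N,\Lambda)$ by $(kN,k\Lambda)$ at fixed $\beta$ multiplies $U$ by at most $k$. The discounted bound follows from (20), since $\sum_kke^{-(k-1)}<3$. ∎

*A.4. Proof of the lower bound*

**Proof of Theorem 4.** It suffices to give one admissible prior for each of the three terms, and then to use the prior belonging to the largest term.

*The term $M\sqrt I$.* Let $d=\lfloor I\rfloor$, $\mathcal X=\{\pm d^{-1/2}\}^d$ and $f(x)=\langle Z,x\rangle$, with $Z$ standard Gaussian. The optimum is a target of rate $d\log2\le I$ and gap 0. Since $G_N\le(d/2)\log(1+N/d)$, inequality (2) gives $\Lambda_N\le\Lambda$. Each of the first $M$ points is independent of $f$ and has regret $\mathbb Ef_*=\sqrt{2d/\pi}$.

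*Independent points.* For the other two terms, let $f$ have $K$ independent $N(0,v^2)$ coordinates with $v^2\le\Lambda/N$. Then $\Lambda_N\le Nv^2\le\Lambda$. We claim that if $\log K\ge32\log(33\Lambda)$ and $K$ exceeds a universal constant, then every algorithm has

$$r_n\ge\tfrac12v\sqrt{\log K}\qquad(n\le N). \tag{21}$$

Generate in advance the successive observations at each point. Let $n_0=\lfloor1/(32v^2)\rfloor$, let $f'(x)$ be the posterior mean given the first $n_0$ observations at $x$, and put $f''=f-f'$. Since $\operatorname{Var}f'(x)\le n_0v^4\le v^2/32$,

$$\mathbb Ef'(x_n)\le\mathbb E\max_xf'(x)\le\tfrac14v\sqrt{\log K}.$$

Condition on the first $n_0$ observations at every point, on all later noise variables, and on the algorithm's randomness. The values $f''(x)$ remain i.i.d. centered Gaussian with variance at most $v^2$. Say that $x$ is *opened* when it is selected for the $(n_0+1)$-th time. The run depends on $f''(x)$ only after $x$ is opened, and at most $N/(n_0+1)\le32\Lambda$ points are opened.

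List the points opened before step $n$, in order. Append $x_n$ if it is absent, and pad the list with unused points, in a fixed order, to length $\lfloor32\Lambda\rfloor+1$. Each entry is determined by the values of $f''$ at the preceding entries. The values along the list are therefore i.i.d., and

$$\mathbb Ef''(x_n)\le v\sqrt{2\log(33\Lambda)}\le\tfrac14v\sqrt{\log K}.$$

For large $K$ we have $\mathbb Ef_*\ge v\sqrt{\log K}$, and (21) follows.

*The term $\sqrt{N\Lambda I}$.* Take $K=\lfloor e^I\rfloor$ and $v^2=\Lambda/N$. The conditions of (21) hold if $I_0$ is large, because $\Lambda\le e^{I/64}$. The optimum has rate $\log K\le I$ and gap 0, and $R(N)\ge\frac12\sqrt{N\Lambda\log K}$.

*The term $N\epsilon$.* For $\epsilon>0$, take $v=\epsilon/(3\sqrt{\log K})$, with $K$ so large that $v^2\le\Lambda/N$ and the conditions of (21) hold. A constant target has rate 0 and gap at most $v\sqrt{2\log K}+2v\le\epsilon$. By (21), $R(N)\ge N\epsilon/6$. ∎
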